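\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\JL}{\textsf{JL}}

\title{An Averaging Proof of the Spherical Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Agarwal, Phillips and Venkatasubramanian: with probability at least $1-\delta$, projecting $n$ points of a sphere to a random sphere of dimension $O(\eps^{-2}\log(n/\delta))$ preserves all their geodesic distances up to a factor of $1\pm\eps$. A comparison of areas shows that the distortion of an angle is exactly a ratio of two averages, and Jensen's inequality reduces each average to the projection of one fixed vector. The proof treats short and long distances together. It uses no trigonometric inequality, net or subspace embedding, and it does not assume the Euclidean Johnson-Lindenstrauss Lemma.
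\end{abstract}

\section{Introduction}

Random projection~\cite{JL84,DG03} is a standard way to reduce the dimension of a point set while keeping its Euclidean distances. For data on a sphere, such as directions or square roots of histograms, the natural distance is the geodesic one, and the output should again lie on a sphere. In their study of multidimensional scaling, Agarwal, Phillips and Venkatasubramanian~\cite[Section 6]{APV10} showed that it suffices to project onto a random subspace and normalize. This is the main theorem of their paper and the subject of this one; their other two theorems record that the steps of a local search decrease its cost.

The difficulty is that the error must be \emph{relative}, however small the angle. Normalization typically moves each point by far more than the distance between two close points, so it cannot be treated as a small perturbation.

\subsection{Our Work}

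We compute the distortion exactly. If $A$ is the projection, then
\[
\frac{\angle(Ay,Az)}{\angle(y,z)}
=\frac{\text{average of }\|Au\|^{-2}\text{ over the arc from $y$ to $z$}}
       {\text{average of }\|Au\|^{-2}\text{ over the whole great circle}}.
\]
For a random subspace, $\|Au\|$ has the same distribution for every unit vector $u$. Averaging identically distributed positive variables cannot increase their positive or negative integer moments, however the variables depend on each other. So the moment bounds for one vector apply to both averages, and the length of the arc never enters the estimate.

\paragraph{Summary of contributions.}
\begin{itemize}
\item In Section~\ref{sec:area} we obtain the identity above from the area of a sector of an ellipse.
\item In Sections~\ref{sec:moments} and~\ref{sec:proof} we bound the two averages and deduce the theorem, with an explicit constant and for all $\eps\in(0,1]$. The only special fact used about Gaussians, beyond rotation invariance, is the formula for the moments of a $\chi^2$ variable.
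\end{itemize}

\section{Background and Existing Methods}

The proof in~\cite{APV10} starts from the Euclidean Johnson-Lindenstrauss (\JL) Lemma~\cite{JL84}. For close pairs it bounds the sine of the half-angle through extremal configurations, and returns to angles by a separate lemma on sines. For distant pairs it inserts six extra points and adds up the pieces. The lower bound for close pairs needs more than is written there, since it uses only the three lengths $\|y\|$, $\|z\|$ and $\|y-z\|$. If $\|y-z\|=\eta$ is tiny, the vectors $y$ and $(1+\eta)y$ match all three within a factor of $1+\eta$, yet their angle is zero.

\paragraph{Uniform control on planes.}
The shortest complete route we know from published results has three steps after the tail bound for one vector. First, that bound is extended, by a net or by polarization, to hold simultaneously for all vectors in the plane of each pair~\cite{Mag02,Sar06}. Second, one applies the generalized Wielandt inequality in the form due to Lin and Sinnamon~\cite[Theorem 2.4]{LS12}: a map with condition number $\kappa$ on a plane changes the tangent of a half-angle by a factor between $1/\kappa$ and $\kappa$. Third, the bound on tangents is converted to a bound on angles. The last two steps can be replaced by differentiating the normalized image of the arc and integrating a uniform bound on its speed, in the spirit of results on manifolds~\cite{BW09}. Jiao, Li and Gu~\cite[Theorem 2]{JLG19} prove relative error bounds for all canonical angles between subspaces, working through their sines; this includes the acute angle between two lines.

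The proof below needs none of the three steps. It never bounds $\|Au\|$ uniformly on a plane, and it works with the angle itself throughout. What it adds to a proof of the Euclidean lemma is one ratio of areas and one use of Jensen's inequality.

\paragraph{Sources of the ingredients.}
Finding the area of an elliptic sector by mapping the ellipse to a circle is the classical device behind Kepler's equation. The resulting identity is equivalent to the planar case of the formula for the angular central Gaussian density~\cite{Tyl87}. Lin and Sinnamon also compare areas, but of parallelograms, which yields sines in place of angles. Studying a random subspace through a Gaussian vector is standard~\cite{DG03}, and Bartal, Fandina and Neiman~\cite{BFN19} use moments of expansion and contraction to bound distortion averaged over pairs of points. Our contribution is to combine these ingredients by averaging along a great circle, which to our knowledge gives a new proof.

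\section{Definitions}

Let $\Sph^d$ be the unit sphere of $\R^{d+1}$. We write $\angle(y,z)\in[0,\pi]$ for the angle between two nonzero vectors. It equals the geodesic distance between $y/\|y\|$ and $z/\|z\|$.

Fix $1\le k\le d$ and put $m=k+1$. Let $H$ be a uniformly random $m$-dimensional subspace of $\R^{d+1}$, let $P_H$ be the orthogonal projection onto it, and set
\[
A=\sqrt{(d+1)/m}\;P_H .
\]
The embedding sends $y\in\Sph^d$ to $Ay/\|Ay\|$, which lies on the unit sphere $\Sph^k$ of $H$. The scale factor cancels, so this is the map $S\circ\pi_H$ of~\cite{APV10}.

An \emph{arc} is an arc of positive length of a great circle of $\Sph^d$, possibly the whole circle. For an arc $I$ of length $|I|$, define
\[
M(I)=\frac1{|I|}\int_I\|Au\|^{-2}\,du ,
\]
where $du$ denotes arc length.

\paragraph{Notes.}
On any fixed plane through the origin, $A$ is almost surely injective. Indeed, $H$ can be drawn as the row space of an $m\times(d+1)$ standard Gaussian matrix $G$. Then $\ker A=\ker G$, and the restriction of $G$ to the plane is an $m\times2$ standard Gaussian matrix, which almost surely has rank $2$. In particular, for fixed $y$ and $I$, almost surely $Ay\neq0$ and $0<M(I)<\infty$.

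\section{The Spherical JL Lemma by Averaging}

\begin{theorem}\label{thm:main}
Let $Y\subset\Sph^d$ consist of $n\ge2$ points, let $\eps\in(0,1]$ and $\delta\in(0,1)$, and suppose that $100\,\eps^{-2}\ln(2n^2/\delta)\le k\le d$. With probability at least $1-\delta$, all $y,z\in Y$ satisfy
\[
(1-\eps)\,\angle(y,z)\;\le\;\angle(Ay,Az)\;\le\;(1+\eps)\,\angle(y,z).
\]
\end{theorem}

This contains the theorem of~\cite{APV10}, which takes $\eps\le1/4$ and allows the new distances to be rescaled by a common factor $c$. Here $c=1$. We need two lemmas, one deterministic and one probabilistic.

\subsection{A Geometric Perspective On Distortion}\label{sec:area}

\begin{lemma}\label{lem:area}
Let $I$ be a shortest arc between distinct points $y,z\in\Sph^d$, and let $C$ be the great circle containing it. If $A$ is injective on the plane $V$ of $C$, then
\[
\frac{\angle(Ay,Az)}{\angle(y,z)}=\frac{M(I)}{M(C)} .
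\]
\end{lemma}

\begin{proof}
The ellipse $K=\{v\in V:\|Av\|\le1\}$ has radius $1/\|Au\|$ in direction $u\in C$. By the polar formula for area, $K$ has area $\pi M(C)$, and its sector over $I$ has area $\frac12\angle(y,z)M(I)$.

The map $A$ takes $K$ onto the unit disk of the plane $AV$, which has area $\pi$. It takes the sector, which is convex, onto a convex sector of that disk bounded by the rays through $Ay$ and $Az$, which has area $\frac12\angle(Ay,Az)$. A linear bijection between planes preserves ratios of areas, so
\[
\frac{\angle(Ay,Az)}{2\pi}=\frac{\angle(y,z)\,M(I)}{2\pi\,M(C)} .\qedhere
\]
\end{proof}

\subsection{Moments Of An Average}\label{sec:moments}

\begin{lemma}\label{lem:moments}
For every fixed arc $I$, every integer $1\le q<m/2$, and both signs,
\[
\E M(I)^{\pm q}\le(1-2q/m)^{-q}.
\]
\end{lemma}

\begin{proof}
Let $p=\pm q$, so that $t^p$ and $t^{-p}$ are both convex for $t>0$. By rotation invariance, $\mu=\E\|Au\|^{2p}$ is the same for all unit vectors $u$. Jensen's inequality for the average over $I$ gives
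\[
\E M(I)^{-p}\le\frac1{|I|}\int_I\E\|Au\|^{2p}\,du=\mu .
\]
To bound $\mu$, take a centered isotropic Gaussian vector $g\in\R^{d+1}$, independent of $H$, with $\E\|g\|^2=1$. We compute $\E\|Ag\|^{2p}$ in two ways. Conditioning on $g$ shows that it equals $\mu\,\E\|g\|^{2p}$, which is at least $\mu$ by convexity. Conditioning on $H$ shows that $\|Ag\|^2$ is distributed as $\chi_m^2/m$. Hence
\[
\mu\le\E(\chi^2_m/m)^p=\Bigl(\frac2m\Bigr)^{p}\,\frac{\Gamma(m/2+p)}{\Gamma(m/2)}
=\begin{cases}
\prod_{i=0}^{q-1}(1+2i/m)&\text{if }p=q,\\[3pt]
\prod_{i=1}^{q}(1-2i/m)^{-1}&\text{if }p=-q.
\end{cases}
\]
In either product, each of the $q$ factors is at most $(1-2q/m)^{-1}$.
\end{proof}

\subsection{Bounding All Pairs}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\ln(2n^2/\delta)>1$ and $q=\lceil6L/\eps\rceil\le7L/\eps$. Since $m>100L/\eps^2$, we have $2q/m\le\eps/7$, and so $(1-2q/m)^{-1}\le1+\eps/6\le e^{\eps/6}$. For a fixed arc $I$ and either sign, Markov's inequality and Lemma~\ref{lem:moments} give
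\[
\Pr\bigl[M(I)^{\pm1}>e^{\eps/3}\bigr]\le e^{-q\eps/3}\,\E M(I)^{\pm q}\le e^{-q\eps/6}\le\frac{\delta}{2n^2}.
\]
For each pair of distinct points of $Y$, fix in advance a shortest arc between them (any one, if they are antipodal) and the great circle containing it. These are fewer than $n^2$ arcs in all. With probability at least $1-\delta$, therefore, $A$ is injective on all their planes and all their averages lie in $[e^{-\eps/3},e^{\eps/3}]$. Lemma~\ref{lem:area} then gives, for all distinct $y,z\in Y$,
\[
1-\eps\le e^{-2\eps/3}\le\frac{\angle(Ay,Az)}{\angle(y,z)}\le e^{2\eps/3}\le1+\eps .
\]
The last inequality holds for $\eps\in[0,1]$ by convexity, because $e^{2/3}<2$.
\end{proof}

\paragraph{Other random maps.}
Lemma~\ref{lem:area} uses only that $A$ is linear. It therefore also shortens the route through uniform control on planes, for a reader who takes the Euclidean \JL{} Lemma as given. Let $a,b$ be an orthonormal basis of $V$, and suppose a linear map $A$ preserves the squared lengths of $a$, $b$ and $a+b$ within a factor of $1\pm\eps/9$. In this basis the quadratic form $\|Av\|^2-\|v\|^2$ has diagonal entries at most $\eps/9$ and off-diagonal entries at most $2\eps/9$ in absolute value. So $\|Au\|^2\in[1-\eps/3,1+\eps/3]$ on $C$, and both $M(I)/M(C)$ and its reciprocal are at most $(3+\eps)/(3-\eps)\le1+\eps$. Thus the conclusion of Theorem~\ref{thm:main} holds for any linear map that preserves these $3\binom n2$ squared lengths to that accuracy.

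\end{document}
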